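# Minimum Age of Information of Cognitive Radio-Based IoT Systems Under Hard Collision Guarantees: A Doubly Exponential Law and a Log-Log Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A secondary IoT device sends status updates on the band of an unsynchronized Markov primary user. Wang, Chen, Gu, Li and Vucetic minimized its average Age of Information (AoI) under a limit on the long-run collision rate. We determine how far this protection can be strengthened to a *hard* guarantee, which limits the collisions in every finite interval with probability one. We assume perfect sensing and that the device learns which of its transmissions collided. Let $\varepsilon\le 1/5$ be the probability that a transmission collides, given that it collides or is delivered.

For every family of limits on the number of collisions in intervals of given lengths, we find the minimum AoI up to an absolute constant factor. We also find the exact leading term in two regimes. Suppose that $\varepsilon\to0$ and that the permitted long-run rate $\eta$ is small enough to dominate the AoI. If any $n$ slots may contain at most $B+\eta n$ collisions, with $B$ a fixed positive integer, then the minimum AoI is asymptotically $2\varepsilon^{-2^{-B}}$ times the long-run optimum. The long-run optimum is retained if and only if $B-\log_2\ln(1/\varepsilon)\to\infty$. We obtain corresponding laws for sliding windows. The lower bounds hold for all causal policies, and an explicit adaptive threshold policy matches them.

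## I. Introduction

Cognitive radio lets a secondary IoT device (SIoT) use a licensed band while its primary user (PU) is idle. If the two are not synchronized, the PU may return during a secondary transmission, so even perfect sensing cannot prevent collisions. A monitoring device must weigh this risk against its Age of Information (AoI), the time since the newest delivered update was generated [2].

Wang et al. [1] solved this problem under a limit on the long-run collision rate. Their optimal policy transmits in idle slots once the AoI passes a threshold. After a collision the AoI is still above the threshold, so the policy retries at the next opportunity. Arbitrarily long bursts of collisions therefore occur.

A licensee may instead ask for at most $k$ collisions in any $W$ slots, or at most $B+\eta n$ collisions in any $n$ slots. At small collision rates, such guarantees cost almost no throughput (Section VI). We show that their effect on AoI is very different.

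The reason is that the SIoT cannot choose when its budget is spent. Each transmission spends a whole unit with a small probability, and an empty budget forces a long silence. The SIoT must slow down before its last unit, which makes the preceding unit valuable, and so on. Each extra unit takes roughly a square root of the resulting penalty. About $\log_2\ln(1/\varepsilon)$ units are needed to remove it.

### A. Contributions

All results use the model of [1], with observable collisions and $\varepsilon\le1/5$.

- We characterize the minimum AoI, up to an absolute constant factor, under every family of interval limits. The formula has a short-range term and a long-range term. We give conditions under which each yields the exact leading term (Theorem 1).
- For $\varepsilon\to0$ and small collision rates, we find exactly when a token bucket or a sliding window preserves the AoI of [1]. Well below $\log_2\ln(1/\varepsilon)$ units of budget, the loss follows a doubly exponential law with an explicit constant (Corollaries 1 and 2).
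- We construct limits at different time scales whose joint cost exceeds each individual cost by a factor of order $\sqrt{\log\log(1/\varepsilon)}$. No larger gap is possible (Corollary 3).

### B. Related Work

The closest work is [1]. An AoI threshold policy under an average transmission budget appears earlier in [3], and AoI in energy harvesting cognitive radio is studied in [4].

Interval limits are standard in real-time systems [5] and network calculus [6]. Urgaonkar and Neely [7] used virtual collision queues to bound PU collisions over every finite interval while optimizing throughput utility. Our collision counter borrows their idea. Park and van der Schaar [8] bounded the collisions in each primary on-period. These works do not consider AoI.

Hard budgets for AoI have been studied when every transmission consumes one unit. With Poisson energy arrivals, a unit battery gives a normalized AoI of about $0.9012$, against $1/2$ for an infinite battery; see [9]. Munari and Badia [10] use dynamic programming for a finite horizon with a limited number of transmissions. Lemma 2 below treats a counterpart in which only collisions are charged. A sliding window also resembles a reusable resource, for which [11] bounds the loss of stock-dependent pricing at large capacity. Repeated squaring is a familiar source of log-log thresholds in load balancing [12].

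We know of no earlier bounds on AoI under hard collision guarantees.

## II. System Model and Problem Formulation

### A. PU Model

The PU alternates in continuous time between independent exponential idle and busy periods, with means $1/\alpha$ and $1/\beta$.

### B. SIoT Model

The SIoT uses unit slots $t=1,2,\dots$. It senses perfectly at the start of each slot and may send a fresh update only if the channel is idle. Given the past, a transmission

- is delivered with probability $s=(1-\phi_s)e^{-\alpha}$, where $\phi_s$ is the outage probability;
- collides with probability $c=1-e^{-\alpha}$;
- is otherwise lost to outage.

Call a transmission *decisive* if it is delivered or collides. Define

$$\varepsilon=\frac{c}{c+s},\qquad q=\frac cs=\frac{\varepsilon}{1-\varepsilon}.$$

Throughout, $0<\varepsilon\le1/5$, or equivalently $0<q\le1/4$. Policies may be randomized and may use the entire past.

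We add one assumption to [1]: the SIoT learns at the end of a slot whether its transmission collided. The lower bounds do not need this, and it is automatic when $\phi_s=0$. One may instead count only PU returns that leave the channel busy at the next sensing instant. Sensing then supplies the information, $c$ becomes the one-slot idle-to-busy probability, and the proofs are unchanged.

Let $C_t$ and $D_t$ indicate a collision and a delivery in slot $t$. If $Z_t\ge0$ is determined before the outcome of slot $t$, then

$$\mathbb E[Z_tC_t]=q\,\mathbb E[Z_tD_t].\tag{1}$$

### C. PU Protection Requirement

A *profile* is a nondecreasing sequence of integers $w=(w_j)_{j\ge1}$ with $w_j\ge0$. Put $w_0=0$. A policy *obeys* $w$ if its collision slots $t_1<t_2<\cdots$ satisfy, almost surely,

$$t_{i+j}-t_i>w_j\qquad\text{for all }i,j\ge1.\tag{2}$$

Equivalently, any $w_j+1$ consecutive slots contain at most $j$ collisions. Every family of limits on the collisions in intervals of given lengths has this form, provided it permits one collision. Two cases are of particular interest.

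- **Sliding window.** At most $k$ collisions occur in any $W$ slots. Here $w_j=0$ for $j<k$ and $w_j=W-1$ for $j\ge k$. We set $\eta=k/W$.
- **Token bucket.** At most $B+\eta n$ collisions occur in any $n$ slots, where $B\ge1$ is an integer. Here $w_j=(\lceil (j+1-B)/\eta\rceil-2)^+$.

Both imply the long-run constraint of [1] with $\eta_s=\eta$.

### D. Problem Formulation

Let $L(t)$ be the last delivery slot before $t$, or $0$ if there is none. The AoI is $\Delta(t)=t-L(t)$, and its average is

$$\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\Delta(t).$$

**Problem 1.** Find the infimum $\Delta^*(w)$ of $\bar\Delta$ over policies that obey $w$.

We use two benchmarks. Transmitting in every idle slot gives the unconstrained optimum [1, Sec. V, with $p_0=1$],

$$\Delta_0=\frac{\alpha+\beta}{\beta s}+\frac{\alpha}{\beta(1-e^{-\alpha-\beta})}\ge1 .$$

The optimum $\Delta_{\rm avg}(\eta)$ of [1], for long-run collision rate $\eta$, satisfies

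$$\frac q{2\eta}\le\Delta_{\rm avg}(\eta)\le\frac12+\Big(\sqrt{\frac q{2\eta}}+\sqrt{\Delta_0}\Big)^2.\tag{3}$$

We verify (3) in Appendix D.

## III. Minimum AoI Under Hard Guarantees

### A. General Profiles

Put

$$\ell=\log_2\ln(1/\varepsilon),\qquad K=\lceil\ell\rceil\ge1,\qquad \omega_j=\varepsilon^{-2^{-j}}=\exp(2^{\ell-j}).$$

Then $\omega_{j-1}=\omega_j^2$, $\omega_K\le e$, and $\omega_j>e$ for $j<K$. In particular,

$$\sum_{j=i}^{K-1}\omega_j\le2\omega_i\qquad(0\le i<K).\tag{4}$$

Define the short-range and long-range terms

$$H=\varepsilon\Big(\sum_{j=1}^K\omega_j^2w_j^2\Big)^{1/2},\qquad R=q\,\sup_{j\ge K}\frac{w_j}{j-K+1}.$$

**Theorem 1.**

(a) There are absolute constants $c_1,c_2>0$ such that, for every profile and every channel with $\varepsilon\le1/5$,
$$c_1(\Delta_0+H+R)\le\Delta^*(w)\le c_2(\Delta_0+H+R).$$

(b) Along any sequence of instances with $\varepsilon\to0$ and $(\Delta_0+R)/H\to0$, we have $\Delta^*(w)\sim H$.

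(c) Along any sequence of instances with $R$ finite, $\varepsilon\to0$, $\Delta_0/R\to0$ and $\min\{j:w_j>0\}-K\to\infty$, we have $\Delta^*(w)\sim R/2$.

*Proof.* See Appendix E, which combines Theorems 2 and 3 below.

### B. Token Buckets and Sliding Windows

The *price* of a guarantee is $P=\Delta^*(w)/\Delta_{\rm avg}(\eta)$. Consider the regime

$$\varepsilon\to0,\qquad \eta\Delta_0/q\to0.\tag{5}$$

For fixed $\beta$ and $\phi_s$, this says that $\alpha\to0$ and that the collision probability per PU cycle, $\eta_p=\eta(1/\alpha+1/\beta)$, tends to zero. By (3), $\Delta_{\rm avg}\sim q/(2\eta)$ in this regime.

**Corollary 1.** For the token bucket under (5):

- if $B-\ell\to-\infty$, which includes every fixed $B$, then $P\sim2\varepsilon^{-2^{-B}}$;
- if $B-\ell$ is bounded, then $1<\liminf P\le\limsup P<\infty$;
- if $B-\ell\to+\infty$, then $P\to1$.

Hence $P\to1$ if and only if $B-\ell\to\infty$.

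**Corollary 2.** For the sliding window under (5):

- if $k-\ell\to-\infty$, then $\Delta^*\sim W\varepsilon^{1-2^{-k}}$ and $P\sim2k\,\varepsilon^{-2^{-k}}$;
- if $k-\ell$ is bounded, then $P=\Theta(\ell)$;
- if $k-\ell\to+\infty$, then $P\sim k/(k-\ell)$.

Hence $P\to1$ if and only if $k/\ell\to\infty$.

In the last case, the SIoT performs as if $\ell$ of the $k$ collisions in each window were unavailable.

### C. Protection at Several Time Scales

Let $w^{(j)}$ be the profile that imposes only the $j$th condition in (2). Its entries are $0$ before index $j$ and $w_j$ from index $j$ onward.

**Corollary 3.** Every profile satisfies
$$\Delta^*(w)=O(\sqrt K)\,\sup_j\Delta^*(w^{(j)}).$$
For every channel with $\varepsilon\le1/5$, some profile attains this order. The implied constants are absolute.

*Proof of Corollaries 1–3.* See Appendix F.

## IV. Lower Bounds for All Policies

### A. The Value of a Collision Budget

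Set $v_0=1$. For $r\ge1$, let $v_r$ be the positive solution of

$$v_r=(1-\varepsilon)\frac{v_r}{1+v_r}+\varepsilon v_{r-1}.\tag{6}$$

**Lemma 1.** The sequence $(v_r)$ is well defined and decreasing. It satisfies

$$\varepsilon(\omega_r-1)\le v_r\le\varepsilon\omega_r,\qquad \frac q{v_r}=q+\sum_{i=1}^r\frac1{1+v_i/\varepsilon}.\tag{7}$$

Moreover, $q/v_r\le r-K+2$ for $r\ge K$.

*Proof.* See Appendix A.

**Lemma 2.** Let $\tau$ be a stopping time and $h\ge0$ an integer. Suppose that slots $\tau+1,\dots,\tau+h$ almost surely contain at most $r$ collisions. Given the history through slot $\tau$, the expected sum of the AoI over these slots is at least $v_rh^2/2$.

*Proof.* See Appendix B.

### B. Bounds on the Average AoI

Applying Lemma 2 to fixed blocks gives one bound. Applying it to the slots after a collision gives another, because that collision has already used part of the budget.

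**Theorem 2.** For $J\ge1$, let $S_J=\sum_{j=1}^Jv_{j-1}(w_j-w_{j-1})^2$. Then

$$\Delta^*(w)\ge\frac{v_Jw_J}2,\tag{8}$$

$$\Delta^*(w)\ge\sqrt{\varepsilon S_J+\varepsilon^2w_J^2}-\varepsilon w_J.\tag{9}$$

Consequently, $\Delta^*(w)\ge R/4$. If $R<\infty$, then also $\Delta^*(w)\ge H-\sqrt{3HR}-R$.

*Proof.* See Appendix C.

## V. A Matching Threshold Policy

### A. Construction

The policy keeps a base threshold $\Gamma$, as in [1], and raises it temporarily after collisions.

A *guard* opened in slot $t$ with horizon $h$ and $r$ credits has deadline $d=t+h$. Each later collision removes one credit, down to zero. In a later slot $t'$, let $z=(d-L(t'))^+$. If the guard then has $r$ credits, its *demand* is

$$x=\begin{cases}\dfrac{v_r}{1+v_r}\,z,&r\ge1,\\[2mm] z,&r=0.\end{cases}$$

Let $\xi_t$ be the largest demand in slot $t$, or $0$ if there are no guards. The SIoT transmits exactly when the channel is idle and

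$$\Delta(t)>\Gamma_t:=\max\{\Gamma,\xi_t\}.$$

A guard can be discarded after the first delivery at or beyond its deadline.

It remains to specify which guards are opened. Choose $\gamma\in(0,1]$, $b\ge0$ and $\rho>0$, and put $a=(1+\gamma)q$ and $\sigma=\rho/q$. A counter $Q$ starts at zero. Each collision increases it by one, and each delivery replaces it by $(Q-a)^+$. Every collision opens:

1. for each $j=1,\dots,K$, a guard with $j-1$ credits and horizon $w_j$;
2. one guard with $K-1$ credits and horizon $\sigma(Q+a-b)^+$, where $Q$ includes that collision.

### B. Performance

**Theorem 3.** Suppose that $\Gamma\ge(1+\gamma)\rho$ and that $w_j\le\sigma(j-K+1-b)^+$ for all $j\ge K$. Then the policy obeys $w$, and

$$\bar\Delta\le\frac12+\frac{\big(\sqrt{(\Gamma+G/\Gamma)/2}+\sqrt{\Delta_0}\big)^2}{(1-\sqrt{3q})^2},\tag{10}$$

where $G=(1+q)H^2+161\,\rho^2\gamma^{-2}e^{-\gamma b/2}$.

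*Proof.* See Appendix D.

## VI. Throughput Comparison and Numerical Values

These penalties have no counterpart for throughput. By (1), collision rate $\eta$ permits at most $\eta/q$ deliveries per slot. Suppose the SIoT transmits in every idle slot until it collides, and then pauses for $\lceil1/\eta\rceil$ slots. This obeys every token bucket and sliding window of rate $\eta$. For a fixed channel, a cycle has mean length $1/\eta+O(1)$ and contains $1/q$ deliveries on average. Its throughput is therefore asymptotically optimal as $\eta\to0$.

For AoI, the penalty is large even at the parameters used in [1]. Take $\alpha=0.02$, $\beta=0.4$, $\phi_s=0.2$ and $\eta=0.0005$, so that $\varepsilon\approx0.02463$. The long-run optimum is about 26 slots. The table evaluates (9) with $J=k$ for windows of the same rate, $W=2000k$. The bounds are rounded down and apply to every policy.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
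|---|---|---|---|---|---|---|
| Lower bound on AoI (slots) | 268 | 168 | 113 | 85 | 70 | 60 |

## VII. Conclusions

In regime (5), the AoI achieved in [1] survives a hard token bucket guarantee exactly when the burst allowance exceeds $\log_2\ln(1/\varepsilon)$ by a growing amount. Far below this threshold, every policy loses a factor $(2+o(1))\varepsilon^{-2^{-B}}$. Theorem 1 gives the order of the minimum AoI for every family of interval limits.

We have not determined the leading constant when the budget stays within a bounded distance of the threshold. Our intervals are measured in slots, and we do not treat intervals measured in PU cycles.

## Appendix A: Proof of Lemma 1

Put $x_r=v_r/\varepsilon$. Then (6) reads

$$x_{r-1}=\frac{x_r(1+x_r)}{1+\varepsilon x_r},\qquad x_0=1/\varepsilon.\tag{11}$$

The right side is an increasing bijection of $(0,\infty)$ that exceeds its argument. Hence $x_r$ is well defined and decreasing. Substitution gives $x_1=\varepsilon^{-1/2}$.

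For $r\ge1$ we thus have $\varepsilon x_r^2\le1$, so (11) gives $x_{r-1}\ge x_r^2$. It also gives $1+x_{r-1}\le(1+x_r)^2$. Induction yields $\omega_r-1\le x_r\le\omega_r$.

Next, (11) implies

$$\frac1{x_r}-\frac1{x_{r-1}}=\frac{1-\varepsilon}{1+x_r}.$$

Summing and dividing by $1-\varepsilon$ gives the identity in (7). Its terms with $i<K$ total at most $\sum_{i<K}1/\omega_i\le1/(e-1)$. Each remaining term is at most one. Since $q+1/(e-1)<1$, the last claim follows. ∎

## Appendix B: Proof of Lemma 2

Cut the $h$ slots after every delivery. A piece of length $y$ contributes at least $y^2/2$ to the AoI sum.

At any point in the interval, let $r'$ be $r$ minus the number of collisions so far. Let $z$ be the distance to $\tau+h$ from the last cut, or from $\tau$ if there is none. Define

$$\Phi=\sum_{\text{completed pieces}}y^2+v_{r'}z^2.$$

Only decisive transmissions change $\Phi$. When $r'=0$, the policy almost surely does not transmit, because a transmission could collide.

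Suppose $r'\ge1$. A delivery that completes a piece of length $y$ replaces $v_{r'}z^2$ by

$$y^2+v_{r'}(z-y)^2\ge\frac{v_{r'}}{1+v_{r'}}z^2.$$

A collision replaces it by $v_{r'-1}z^2$. Given a decisive transmission, these outcomes have probabilities $1-\varepsilon$ and $\varepsilon$. By (6), $\Phi$ is a submartingale.

Initially $\Phi=v_rh^2$. Since $v_{r'}\le1$, its final value is at most twice the AoI sum. ∎

## Appendix C: Proof of Theorem 2

*Proof of (8).* The case $w_J=0$ is trivial. Otherwise, apply Lemma 2 to consecutive blocks of $w_J$ slots, each of which contains at most $J$ collisions. For $J\ge K$, Lemma 1 now gives

$$\Delta^*(w)\ge\frac{q\,w_J}{2(J-K+2)}.\tag{12}$$

Hence $\Delta^*(w)\ge R/4$.

*Proof of (9).* Put $h=w_J$. Whenever a collision occurs outside an episode, let the next $h$ slots form an *episode*. Call all other slots *free*. A collision that starts an episode is itself in a free slot.

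Consider an episode started in slot $t$. By (2), the slots in $(t+w_{j-1},t+w_j]$ contain at most $j-1$ collisions. These intervals are disjoint for $j=1,\dots,J$. By Lemma 2, the episode has conditional expected AoI sum at least $S_J/2$.

Let $N$ be the number of episodes started by slot $T$. At least $T-Nh$ slots in $[1,T]$ are free. By (1), they contain $\mathbb EN/\varepsilon$ decisive transmissions in expectation.

Cut these free slots after every decisive transmission. This gives at most $\mathbb EN/\varepsilon+1$ pieces in expectation. Each piece consists of consecutive slots with no delivery before its last slot. For any $g\ge0$, a piece of length $y$ therefore contributes at least $y^2/2\ge gy-g^2/2$. Thus

$$\sum_{t\le T+h}\mathbb E\Delta(t)\ge gT-\frac{g^2}2+\mathbb EN\Big(\frac{S_J}2-gh-\frac{g^2}{2\varepsilon}\Big).$$

The bracket vanishes for $g=\sqrt{\varepsilon S_J+\varepsilon^2h^2}-\varepsilon h$. Dividing by $T$ proves (9).

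*The bound in terms of $H$.* Take $J=K$ and $h=w_K$, so that $\varepsilon h\le R$. We may assume $h>0$, since otherwise $H=0$. Write $\delta_j=w_j-w_{j-1}$. From (7), (9) and $\sum_{j\le K}\delta_j^2\le h^2$, we get

$$\Delta^*(w)\ge\varepsilon\Big(\sum_{j\le K}\omega_j^2\delta_j^2\Big)^{1/2}-R.$$

The triangle inequality and $\omega_{j+1}^2=\omega_j$ give

$$H\le\varepsilon\Big(\sum_{j\le K}\omega_j^2\delta_j^2\Big)^{1/2}+\Big(\varepsilon^2\sum_{j<K}\omega_jw_j^2\Big)^{1/2}.$$

Split $\varepsilon^2\sum_{j<K}\omega_jw_j^2$ at $M=H/(\varepsilon h)$. Terms with $\omega_j\ge M$ contribute at most $H^2/M$. By (4), the others contribute at most $2M\varepsilon^2h^2$. The total is at most $3H\varepsilon h\le3HR$, which proves the claim. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Feasibility.** A guard with no credits forbids transmission through its deadline. Hence a guard opened with $r$ credits permits at most $r$ further collisions by that deadline. Guards of the first kind therefore enforce (2) for $j\le K$.

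For $j\ge K$, put $n=i+j-K$. Let $M$ be the number of deliveries between $t_i$ and $t_n$. Deliveries are more than $\Gamma\ge\sigma a$ slots apart, so $t_n-t_i\ge\sigma a(M-1)$. Just after collision $n$, the counter is at least $n-i+1-aM$. The guard of the second kind opened then gives

$$t_{n+K}-t_i>\sigma a(M-1)+\sigma(n-i+1-aM+a-b)=\sigma(j-K+1-b).$$

Since also $t_{n+K}>t_i$, condition (2) follows.

**Step 2: Delay caused by the channel.** Fix $T$. Mark slot $T$ and all delivery slots before it. There are at most $T/\Gamma+1$ marked slots. Define

$$\|Z\|^2=\mathbb E\sum_{t\text{ marked}}Z_t^2.$$

Summing the AoI between marked slots gives

$$\sum_{t\le T}\mathbb E\Delta(t)=\tfrac12(\|\Delta\|^2+T).\tag{13}$$

Draw an outage variable for every slot. Call a slot *good* if the PU is idle throughout it and there is no outage. Let $\Delta^0(t)$ be the AoI obtained by delivering in all good slots. Its long-run average is $\Delta_0$.

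Between deliveries, $\Gamma_t$ cannot decrease: each guard keeps the same $z$, credits only decrease, and new guards only add demands. For a marked slot $t$, put $Y_t=(\Delta(t)-\Gamma_t)^+$. At least $Y_t$ slots in $(L(t),t]$ have AoI above $\Gamma_t$. None of them, except possibly $t$, is good, since it would have produced a delivery. So $\Delta^0$ is at least $1,2,\dots$ on these slots, and its sum over them is at least $Y_t^2/2$. Therefore

$$\|Y\|^2\le(2\Delta_0+o(1))T.\tag{14}$$

Also, $\Delta(t)\le\max\{\Gamma,\xi_t\}+Y_t$ at marked slots, so

$$\|\Delta\|\le\sqrt{\Gamma T+\Gamma^2+\|\xi\|^2}+\|Y\|.\tag{15}$$

**Step 3: Cost of one guard.** For a fixed guard with $r$ credits remaining, let $\Psi$ be $v_rz^2$ plus the sum of its squared demands at earlier deliveries.

A delivery occurs at an AoI above the demand $x$, so it leaves a new value of $z$ that is at most $z-x$. If $r\ge1$, it replaces $v_rz^2$ by at most

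$$x^2+v_r(z-x)^2=\frac{v_r}{1+v_r}z^2.$$

A collision replaces $v_rz^2$ by $v_{r-1}z^2$. If $r=0$, neither outcome changes $\Psi$. By (6), $\Psi$ is a supermartingale.

The current demand always satisfies $x^2\le v_rz^2$, which accounts for the marked slot $T$. A guard opened in slot $t$ with horizon $h$ starts with $z=h+\Delta(t)$. If it starts with $r$ credits, its squared demands at later marked slots therefore have conditional expected sum at most $v_r(h+\Delta(t))^2$.

**Step 4: Cost of all guards.** Let $(r_g,h_{g,t})$, for $g=1,\dots,K+1$, be the credits and horizons that a collision in slot $t$ would open. They are known before the outcome of that slot. By Step 3 and (1),

$$\|\xi\|^2\le q\,\mathbb E\sum_{t<T}D_t\sum_gv_{r_g}\big(h_{g,t}+\Delta(t)\big)^2.$$

By (4) and (7), $\sum_gv_{r_g}\le3$. Minkowski's inequality gives

$$\|\xi\|\le\Big(q\,\mathbb E\sum_{t<T}D_t\sum_gv_{r_g}h_{g,t}^2\Big)^{1/2}+\sqrt{3q}\,\|\Delta\|.\tag{16}$$

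We show that the expression under the first root is at most $GT/\Gamma$. There are at most $T/\Gamma$ deliveries before $T$. For each, guards of the first kind contribute

$$q\sum_{j\le K}v_{j-1}w_j^2\le\frac q\varepsilon H^2=(1+q)H^2.$$

For the second kind, let $N_n$ count the collisions between deliveries $n-1$ and $n$. The outcomes of decisive transmissions are i.i.d., so the $N_n$ are independent with $\Pr(N_n=i)=(1-\varepsilon)\varepsilon^i$. The counter just after delivery $n$ satisfies

$$V_n=(V_{n-1}+N_n-a)^+,\qquad V_0=0.$$

Just before delivery $n$, the counter is at most $V_n+a$. Since $a\le1/2$, the horizon associated with that slot is at most $\sigma(V_n+2-b)^+$.

Take $\zeta=\gamma/2$. Then

$$q(e^\zeta-1)\le q\zeta(1+\gamma/2)\le q\zeta(1+\gamma)(1-\gamma/8)\le1-e^{-\zeta a}.$$

Because $\mathbb Ee^{\zeta N_n}=1/(1-q(e^\zeta-1))$, this says that $\mathbb Ee^{\zeta(N_n-a)}\le1$. The variable $V_n$ has the law of the maximum of the first $n$ partial sums of $N_i-a$, including the empty sum. The maximal inequality for nonnegative supermartingales gives $\Pr(V_n>y)\le e^{-\zeta y}$, which is Kingman's bound [13]. Integrating the tail yields

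$$\mathbb E\big[((V_n+2-b)^+)^2\big]\le8e\,\gamma^{-2}e^{-\gamma b/2}.$$

Finally, $v_{K-1}\le e^2\varepsilon$, so $qv_{K-1}\sigma^2\le e^2\rho^2$. Since $8e^3<161$, the bound $GT/\Gamma$ follows.

Substituting (16) into (15) gives

$$(1-\sqrt{3q})\,\|\Delta\|\le\sqrt{(\Gamma+G/\Gamma)T+\Gamma^2}+\|Y\|.$$

Together with (13) and (14), this proves (10). ∎

**Verification of (3).** Use no guards and take $\Gamma=q/\eta$. By (1), the collision rate is at most $\eta$. Equations (13)–(15) with $\xi=0$ give the upper bound.

For the lower bound, cut $[1,T]$ after each delivery. Under the long-run constraint, there are at most $\eta T/q+o(T)$ pieces in expectation. Apply $y^2/2\ge gy-g^2/2$ to each piece, with $g=q/\eta$.

## Appendix E: Proof of Theorem 1

If $R=\infty$, part (a) follows from Theorem 2. If $R=0$, then $w\equiv0$ and $\Delta^*=\Delta_0$. Assume $0<R<\infty$.

*Parts (a) and (b).* We always have $\Delta^*\ge\Delta_0$ and $\Delta^*\ge R/4$. If $H\ge12R$, Theorem 2 gives $\Delta^*\ge H/3$. Otherwise $R/4\ge H/48$. This proves the lower bound in (a). The lower bound in (b) is immediate from Theorem 2.

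For the upper bounds, apply Theorem 3 with $\gamma=1$, $b=0$, $\rho=R$ and $\Gamma=H+2R$. Then

$$(\Gamma+G/\Gamma)/2\le(1+q/2)H+42R.$$

Since $\sqrt{3q}\le\sqrt3/2$ and $\Delta_0\ge1$, both upper bounds follow from (10).

*Part (c).* Let $n=\min\{j:w_j>0\}-K$, which tends to infinity. Eventually $H=0$, and (12) gives

$$\Delta^*\ge\frac{n+1}{n+2}\cdot\frac R2.$$

For $n\ge2$, choose $\gamma=n^{-1/3}$, $b=\gamma n$, $\rho=R/(1-\gamma)$ and $\Gamma=(1+\gamma)\rho$. For $j\ge K+n$, we have $j-K+1-b\ge(1-\gamma)(j-K+1)$, so Theorem 3 applies. Here $\Gamma\sim R$, and

$$G/\Gamma^2=O\big(n^{2/3}e^{-n^{1/3}/2}\big)\to0.$$

Thus (10) gives $\Delta^*\le(1+o(1))R/2$. ∎

## Appendix F: Proofs of the Corollaries

Under (5), we have $\eta\to0$ and $q\sim\varepsilon$. In each case of Corollaries 1 and 2, the term $\Delta_0=o(q/\eta)$ is negligible.

**Corollary 1.** For $j\ge B$, the number $w_j$ lies between $(j+1-B)/\eta-2$ and $(j+1-B)/\eta$.

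Suppose $B\le K$. Then $q/\eta\le R\le(K+1-B)q/\eta$. Since $\omega_{B+n}\le e^{-n}\omega_B$ for $B+n<K$,

$$H^2=(1+o(1))\frac{\varepsilon^2}{\eta^2}\big(\omega_B^2+O(\omega_B)\big).$$

If $K-B\to\infty$, then $\omega_B\ge\exp(2^{K-B-1})$ gives $R/H\to0$. Theorem 1(b) yields $P\sim2\omega_B$.

If $B>K$, then $H=0$ and $R=q/\eta$. Theorem 1(c) gives $P\to1$ when $B-K\to\infty$.

If $B-K$ is bounded, Theorem 1(a) shows that $P$ is bounded. It remains to separate $P$ from one. Suppose $B\le K+b_0$ for a fixed integer $b_0\ge0$. For $i\ge K$, Lemma 1 gives $v_i/\varepsilon\ge1/(i-K+2)$. Inserting this into (7), with the terms $i<K$ bounded as in Appendix A, yields

$$\frac q{v_{K+n}}\le n+2-\sum_{i=3}^{n+3}\frac1i.$$

Choose $n$, depending only on $b_0$, so that the harmonic sum is at least $b_0+2$. Then $0<q/v_{K+n}\le n-b_0$. Applying (8) with $J=K+n$ gives

$$\liminf P\ge\frac{n+1-b_0}{n-b_0}>1.$$

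The stated equivalence follows by passing to subsequences.

**Corollary 2.** If $k\le K$, then $R=q(W-1)$, and (4) gives

$$\omega_k^2\le\frac{H^2}{\varepsilon^2(W-1)^2}\le\omega_k^2+2\omega_k.\tag{17}$$

If $k>K$, then $H=0$ and $R=q(W-1)/(k-K+1)$. The three cases now follow from parts (b), (a) and (c) of Theorem 1, using $\Delta_{\rm avg}\sim qW/(2k)$. Passing to subsequences again gives the equivalence.

**Corollary 3.** The computation in (17) and Theorem 1(a) give

$$\Delta^*(w^{(j)})=\begin{cases}\Theta(\Delta_0+\varepsilon\omega_jw_j),&j\le K,\\ \Theta\big(\Delta_0+qw_j/(j-K+1)\big),&j>K.\end{cases}$$

Since $H\le\sqrt K\max_{j\le K}\varepsilon\omega_jw_j$, the upper bound follows from Theorem 1(a).

For tightness, take any $\Lambda\ge\Delta_0$. Set $w_j=\lfloor\Lambda/(\varepsilon\omega_j)\rfloor$ for $j\le K$ and $w_j=w_K$ thereafter. Then $\Delta^*(w^{(j)})=O(\Lambda)$ for every $j$. Since $\varepsilon\omega_j\le1\le\Lambda$, rounding loses at most a factor of two, so $H\ge\Lambda\sqrt K/2$. Hence $\Delta^*(w)=\Omega(\Lambda\sqrt K)$. ∎

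## References

[1] Q. Wang, H. Chen, Y. Gu, Y. Li and B. Vucetic, "Minimizing the age of information of cognitive radio-based IoT systems under a collision constraint," arXiv:2001.02482, 2020.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] E. T. Ceran, D. Gündüz and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, vol. 18, no. 3, 2019.

[4] S. Leng and A. Yener, "Age of information minimization for an energy harvesting cognitive radio," *IEEE Trans. Cogn. Commun. Netw.*, vol. 5, no. 2, 2019.

[5] M. Hamdaoui and P. Ramanathan, "A dynamic priority assignment technique for streams with (m,k)-firm deadlines," *IEEE Trans. Comput.*, vol. 44, no. 12, 1995.

[6] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

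[7] R. Urgaonkar and M. J. Neely, "Opportunistic scheduling with reliability guarantees in cognitive radio networks," *IEEE Trans. Mobile Comput.*, vol. 8, no. 6, 2009.

[8] J. Park and M. van der Schaar, "Cognitive MAC protocols using memory for distributed spectrum sharing under limited spectrum sensing," arXiv:0912.4993.

[9] A. Arafa, J. Yang, S. Ulukus and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271.

[10] A. Munari and L. Badia, "The role of feedback in AoI optimization under limited transmission opportunities," arXiv:2208.14128.

[11] S. R. Balseiro, W. Ma and W. Zhang, "Dynamic pricing for reusable resources: The power of two prices," arXiv:2308.13822.

[12] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, vol. 29, no. 1, 1999.

[13] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.
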